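# A Variational Formula for Quantized Compressed Sensing with IID Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal with i.i.d. sub-Gaussian entries is measured by an i.i.d. Gaussian matrix in Gaussian noise. The measurements are quantized by a fixed-rate code that may depend on the matrix in any way. We prove that the smallest mean-square error converges, and we identify its limit. This holds for all but countably many measurement rates and, for each of them, all but countably many bitrates. The limit is a variational formula over the joint law of one coordinate of the signal, the measurements, the reconstruction and a vector of auxiliary variables. The number of auxiliary variables is not bounded in advance. The rate and the constraint are read from a finite-dimensional Hamilton–Jacobi equation. The converse holds in the strong sense. It rests on showing that every code can be replaced, with arbitrarily small loss, by one built from a finite-rank planted model of the sensing matrix.**

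## I. Introduction

A random signal $X\in\mathbb R^n$ with i.i.d. entries is observed through

$$Y=HX+N,\tag{1}$$

where $H$ is an $m\times n$ sensing matrix and $N$ is standard Gaussian noise. An encoder describes $Y$ using $nR$ nats, and a decoder estimates $X$. Both know $H$. The basic question is how small the mean-square error (MSE) can be.

Kipnis, Reeves and Eldar [1] call the asymptotic answer the *distortion function*. They bound it from above using Gaussian codebooks, and show that their bound is tight for Gaussian signals. An earlier bound [2] applies an i.i.d. codebook to the conditional mean of the signal. For sparse signals, which bound is better depends on the sparsity. The difficulty is that the entries of $\mathbb E[X|Y,H]$ are dependent given $H$, and a codebook can exploit this in arbitrary ways. To our knowledge, even convergence of the optimal MSE was not known for general priors.

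This paper treats i.i.d. Gaussian matrices and sub-Gaussian priors, which include the Bernoulli–Gaussian example of [1]. We define a function $D^*(R)$ in which no block length appears, and prove:

- *Strong converse:* a code of rate $R$ attains any given distortion below $D^*(R)$ with vanishing probability.
- *Achievability:* away from the phase transitions of the unquantized problem, $D^*(R)$ is attained at every rate above $R$.

The formula is not a closed form, since it is an infimum over auxiliary variables of unrestricted dimension.

## II. Problem Formulation and Related Work

### A. Problem assumptions

**A1** The entries of $X$ are i.i.d. from a law $P_X$ with mean zero, variance $\sigma_X^2>0$, and $\mathbb Ee^{cX_1^2}<\infty$ for some $c>0$.

**A2** The entries of $H$ are i.i.d. $\mathcal N(0,\gamma/n)$ with $\gamma>0$, and $m/n\to\delta\in(0,\infty)$. The variables $X,H,N$ are independent.

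Under A1–A2, the limit $\mathcal I(\delta)=\lim n^{-1}I(X;Y|H)$ exists for every $\delta$ [5], and it is concave [6]. Achievability needs one more assumption, which excludes at most countably many $\delta$.

**A3** The function $\mathcal I$ is differentiable at $\delta$.

By [6, Thm. 2], the information gained from one more measurement differs from $\frac12\log(1+\gamma\,\mathrm{mmse}(X|Y,H)/n)$ by a quantity that tends to zero locally in $L^1(d\delta)$. The MMSE is monotone in $m$, so A3 gives

$$n^{-1}\mathrm{mmse}(X|Y,H)\to\mathcal M,\qquad \mathcal I'(\delta)=\tfrac12\log(1+\gamma\mathcal M).\tag{2}$$

### B. Reconstruction from quantized measurements

A rate $R$ code maps $(Y,H)$ to one of at most $e^{nR}$ indices, and maps the index and $H$ to a reconstruction $\hat X$. Let $D_n(R)$ be the infimum of $n^{-1}\mathbb E\|X-\hat X\|^2$ over such codes.

### C. Related work

Besides [1], [2], the closest work analyzes random spherical codes [3], and gives bounds and numerical approximations in fixed dimension [4].

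Our proof borrows the following ideas.

- Hamilton–Jacobi equations for finite-rank inference come from [7], [8]. The order-preserving paths and the Itô argument in Section IV are due to Reeves [9]. We adapt them to noise whose covariance depends on the hidden variables.
- Statistically invisible planting originates in [10], [11]. Conditioning a Gaussian disorder on finitely many directions appears in [12], [13].
- The use of Hermite expansions to prove chaos follows [14].
- The iteration in Section VI-B is modeled on the closure operation of [15].

Recent work on non-convex spin glasses, such as [16], evaluates a prescribed Hamiltonian. Here the codebook must be optimized over all functions of the matrix, and those results are not used.

### D. Notation and standard tools

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathrm{KL}$ for relative entropy. Relative entropies of conditional laws are averaged over the conditioning.

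Put $d=n+m$. Signals occupy the first block of $n$ coordinates of $\mathbb R^d$ and measurements occupy the second block. Vectors are padded with zeros when needed. We regard $\sqrt{n/\gamma}\,H$ as the lower-left block of a symmetric $d\times d$ matrix $J$ with law $\mathbb G(dJ)\propto e^{-\|J\|^2/4}dJ$. This is the standard Gaussian law for the norm $\|J\|/\sqrt2$. The law of $(J,X,Y)$ is denoted by $P$.

**T1** [17] Any law $\nu$ can be coupled to a Gaussian law $\mu$ of covariance $\Sigma$ so that the difference $a$ satisfies $\mathbb E\langle a,\Sigma^{-1}a\rangle\le2\,\mathrm{KL}(\nu\|\mu)$.

**T2** [18] Any law $\nu$ on $\mathbb R^n$ can be coupled to a product law $\mu$ so that on average at most $(n\,\mathrm{KL}(\nu\|\mu)/2)^{1/2}$ coordinates differ.

**T3** Consider two mixtures of Gaussians whose means have average squared norm $O(d)$, and whose covariances satisfy $cI\preceq\Sigma\preceq I$ and $\operatorname{rank}(I-\Sigma)=O(d)$. Their relative entropies to the standard Gaussian differ by at most $O(\sqrt d)$ times their Wasserstein distance $W_2$. This is the HWI inequality [19], since their relative Fisher informations are $O(d)$ by convexity.

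**T4** Fix $p$ and $\theta>0$. A matrix in $(\theta\mathbb Z)^{d\times p}$ of squared norm $O(d)$ has $O(d^{p/(p+2)})$ distinct rows. Hence such matrices form $e^{o(d)}$ orbits under row permutations within the two blocks.

## III. The Variational Formula

### A. Designs

Let $k\ge1$ and $p=2k+3$. A *letter* is $\sigma=(z,b,x,y,u)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^3$. The scalars $x,y,u$ stand for signal, measurement and reconstruction, and $z,b$ are auxiliary. Let $\Gamma$ be the projection onto $z$, and define the symmetric matrix $K$ by $\sigma^TK\sigma'=z^Tb'+b^Tz'$.

*Definition 1:* A *design* $\pi$ consists of $k$, a number $\eta>0$, and finitely supported laws $\pi_1,\pi_2$ on letters. We require $y=0$ under $\pi_1$, $x=u=0$ under $\pi_2$, and $\Lambda\triangleq\bar{\mathbb E}[bb^T]\prec I$. Here $\mathbb E_j$ is expectation under $\pi_j$, and $\bar{\mathbb E}=(\mathbb E_1+\delta\mathbb E_2)/(1+\delta)$.

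For a $p\times p$ matrix $r\succeq0$ with $r_{zz}\prec I$, let $\psi_j(r)$ be the relative entropy to $\mathcal N(0,I_p)$ of

$$r^{1/2}\sigma+(I-r^{1/2}\Gamma r^{1/2})^{1/2}\xi,$$

where $\sigma\sim\pi_j$ and $\xi\sim\mathcal N(0,I_p)$ are independent. Put $\psi=(\psi_1+\delta\psi_2)/(1+\delta)$. On the set $\{0\le t\le1,\ r\succeq0,\ t\Lambda+r_{zz}\prec I\}$, consider

$$\partial_tf=\operatorname{tr}\big[(K\nabla_rf)^2\big],\qquad f(0,\cdot)=\psi.\tag{3}$$

A *weak solution* is a function with this initial value such that:

- it is Lipschitz on each subset $\{t\Lambda+r_{zz}\preceq(1-c)I\}$ with $c>0$;
- where it exists, $\nabla_rf$ is positive semidefinite, is nondecreasing in $r$ in the semidefinite order, and satisfies $2(\nabla_rf)_{bb}\preceq\Lambda$;
- the equation holds almost everywhere.

*Proposition 1:* For every design, (3) has a unique weak solution $f$.

For $\omega\subseteq\{x,y,u\}$, let $r_\omega$ be $\eta^{-1}$ times the projection onto the coordinates in $\omega$. Put $f_\omega=f(1,r_\omega)$ and define

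$$\begin{aligned}
\mathrm{Dist}(\pi)&=\mathbb E_1(x-u)^2,\\
\mathrm{Rate}(\pi)&=(1+\delta)(f_{xyu}-f_{xy}-f_u+f_\emptyset),\\
\mathrm{Gap}(\pi)&=(1+\delta)\big(f_{xyu}-f_{yu}+f_y-\psi(r_x)\big)+\tfrac\delta2\big(e_\pi-1-\log\eta-\eta^{-1}\mathbb E_2y^2\big),
\end{aligned}\tag{4}$$

where, with $\gamma'=\gamma(1+\delta)$,

$$e_\pi=\mathbb E_2\big(y-\sqrt{\gamma'}\,\sigma^TK\bar{\mathbb E}[x\sigma]\big)^2+\gamma'\big(\bar{\mathbb E}x^2-\|\bar{\mathbb E}[xb]\|^2\big)+\eta(1+\gamma).$$

*Definition 2:* A design is *$(R,\epsilon)$-admissible* if $\eta\le\epsilon$, $\mathrm{Gap}\le\epsilon$, $\mathrm{Rate}\le R+\epsilon$, and the law of $x$ under $\pi_1$ is within $\epsilon$ of $P_X$ in $W_2$. Set

$$D^*(R)\triangleq\lim_{\epsilon\downarrow0}\ \inf\{\mathrm{Dist}(\pi):\pi\text{ is }(R,\epsilon)\text{-admissible}\}.\tag{5}$$

The function $D^*$ is nonincreasing and right-continuous.

### B. Main results

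*Theorem 1 (Strong converse):* Assume A1–A2. For every $R\ge0$, every $D<D^*(R)$ and every sequence of rate $R$ codes,

$$\Pr\big(\|X-\hat X\|^2\le nD\big)\to0.$$

*Theorem 2 (Achievability):* Assume A1–A3. For all $R'>R\ge0$,

$$\limsup_{n\to\infty}D_n(R')\le D^*(R).$$

Together these determine the distortion function.

*Corollary 1:* Under A1–A3, $\lim_nD_n(R)=D^*(R)$ at every continuity point $R>0$ of $D^*$, and hence at all but countably many rates.

### C. Discussion

A design describes a *planted model*. One first draws the signal, the measurements, the codeword and the auxiliary vectors. One then draws a Gaussian matrix whose mean is shifted, and whose variance is reduced, along the auxiliary directions. Rate is the information that the codeword carries when the matrix is known. Gap is the relative entropy between this model and a legitimate system, in which (1) holds and the encoder sees only $Y$ and the matrix.

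The main content of the theorems is that these models exhaust what coding can do. The optimal codewords are independent samples from the posterior law of the planted codeword, given a matrix coupled to $H$.

## IV. The Planted Model

For any joint law of $(J,X,Y,U)$, let $X_\eta,Y_\eta,U_\eta$ be the three vectors with independent $\mathcal N(0,\eta I)$ noise added. Define

$$\begin{aligned}
n\,\mathrm{Rate}_n&=I(X_\eta,Y_\eta;U_\eta|J),\\
n\,\mathrm{Gap}_n&=\mathrm{KL}\big(\mathrm{law}(J,Y_\eta|X_\eta)\,\big\|\,\mathbb G\otimes\mathcal N(HX_\eta,I)\big)+I(X_\eta;U_\eta|Y_\eta,J).
\end{aligned}\tag{6}$$

Let $\mathsf k_\omega$ be the relative entropy to the standard Gaussian of $J$ together with the noisy vectors in $\omega$, each divided by $\sqrt\eta$. Let $\mathsf k^0_x$ be that of $X_\eta/\sqrt\eta$ alone. By the chain rule,

$$\begin{aligned}
n\,\mathrm{Rate}_n&=\mathsf k_{xyu}-\mathsf k_{xy}-\mathsf k_u+\mathsf k_\emptyset,\\
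n\,\mathrm{Gap}_n&=\mathsf k_{xyu}-\mathsf k_{yu}+\mathsf k_y-\mathsf k_x^0+\tfrac12\mathbb E\big[\|Y_\eta-HX_\eta\|^2-\eta^{-1}\|Y_\eta\|^2\big]-\tfrac m2\log\eta.
\end{aligned}\tag{7}$$

An *array* is a matrix $\boldsymbol\sigma=(Z,B,X,Y,U)\in\mathbb R^{d\times p}$ whose rows in block $j$ have the zero coordinates required of $\pi_j$, and for which $\Lambda_d=B^TB/d\prec I$. Permute its rows uniformly within each block. On the space $\{g\in\mathbb R^{d\times k}:B^Tg=0\}$, define

$$\mathcal Ag=\big(\sqrt{t/d}\,(gB^T+Bg^T),\ (g,0)r^{1/2}\big).$$

In this section symmetric $d\times d$ matrices carry the norm $\|\cdot\|/\sqrt2$, so $|\mathcal Ag|^2=\operatorname{tr}[g(t\Lambda_d+r_{zz})g^T]$. For $t\Lambda_d+r_{zz}\prec I$, let $(J,O)$ be conditionally Gaussian with

$$\text{mean }\big(\sqrt{t/d}\,\boldsymbol\sigma K\boldsymbol\sigma^T,\ \boldsymbol\sigma r^{1/2}\big)\quad\text{and covariance }I-\mathcal A\mathcal A^*.\tag{8}$$

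The *planted model* of the array is the law of $(J,X,Y,U)$ at $t=1$.

*Lemma 1:* Fix $k,\eta$ and $c>0$. Take any sequence of arrays with $\|\boldsymbol\sigma\|^2\le d/c$ and $\Lambda_d\preceq(1-c)I$. Let $\pi^d$ be the design formed by the empirical laws of the two blocks. In the planted model,

$$\mathrm{Rate}_n-\mathrm{Rate}(\pi^d)\to0,\qquad\mathrm{Gap}_n-\mathrm{Gap}(\pi^d)\to0.$$

Moreover, the information density whose mean is $n\,\mathrm{Rate}_n$ has variance $O(d)$.

*Proof of Proposition 1 and Lemma 1:*

*Step 1: the likelihood.* Let $\mathcal L$ be the density of $(J,O)$ relative to the standard Gaussian. Put $f_d(t,r)=d^{-1}\mathbb E\log\mathcal L$, so that $\mathsf k_\omega=d\,f_d(1,r_\omega)$ and $\mathsf k_x^0=d\,f_d(0,r_x)$.

Write $\mathbf J=\sqrt tJ$, $\mathbf O=Or^{1/2}$ and $\varsigma=\boldsymbol\sigma+\mathrm i(g,0)$, with $g$ standard Gaussian on its space. Gaussian integration gives

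$$\mathcal L=\mathbb E_\varsigma\exp\Big(\frac{\operatorname{tr}(\varsigma K\varsigma^T\mathbf J)}{2\sqrt d}-\frac{t\operatorname{tr}[(\varsigma K\varsigma^T)^2]}{4d}+\operatorname{tr}(\varsigma^T\mathbf O)-\frac{\operatorname{tr}(\varsigma r\varsigma^T)}2\Big).$$

The integral converges absolutely because $\|\mathcal A\|_{\rm op}<1$. Thus $\mathcal L$ and its derivatives are martingales when $\mathbf J$ and $\mathbf O$ are run as Brownian motions with increasing $t$ and $r$. Also,

$$(\nabla_{\mathbf J}\mathcal L)_{ij}=d^{-1/2}\sum_{a,a'}K_{aa'}\,\partial_{\mathbf O_{ia}}\partial_{\mathbf O_{ja'}}\mathcal L.\tag{9}$$

Put $M=\nabla_{\mathbf O}\log\mathcal L$ and $Q=M^TM/d$. Itô's formula gives

$$\nabla_rf_d=\tfrac12\mathbb EQ,\qquad\partial_tf_d=\tfrac1{2d}\mathbb E|\nabla_{\mathbf J}\log\mathcal L|^2.\tag{10}$$

Under the planted law, $M$ is a martingale as $r$ increases. Hence $\nabla_rf_d$ is nondecreasing.

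*Step 2: bounds.* Given the permutation, the two scores are $\boldsymbol\sigma+(\hat g,0)$ and $d^{-1/2}[(Z+\hat g)B^T+B(Z+\hat g)^T]$. Here $\hat g$ is centered Gaussian with covariance at most $(I-\mathcal A^*\mathcal A)^{-1}$. The scores of the mixture are conditional expectations of these.

It follows that $Q_{bb}\preceq\Lambda_d$. On each set $\{t\Lambda_d+r_{zz}\preceq(1-c')I\}$, it also follows that $f_d$ is uniformly Lipschitz and that $Q$ has bounded moments of all orders. The conditional law of $\log\mathcal L$ does not depend on the permutation. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}\log\mathcal L=O(d)$, which proves the last claim of the lemma.

*Step 3: the equation.* The quadratic variation of $M$ along $r+sI$ gives

$$d^{-1}\mathbb E\|\nabla_{\mathbf O}^2\log\mathcal L\|^2=2\,\partial_s\operatorname{tr}\nabla_rf_d.$$

The right side has bounded integral over compact sets. By (9) and (10), $\partial_tf_d-\frac14\mathbb E\operatorname{tr}[(KQ)^2]\to0$ locally in $L^1$.

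Next, fix $a\succeq0$. Along $r+sa$ with $0\le s\le h$, the increment of $\log\mathcal L$ equals $\frac d2\int_0^h\langle Q_s,a\rangle ds$ plus a martingale of variance $O(d)$. By Step 2, $h^{-1}\int_0^h\langle Q_s,a\rangle ds$ concentrates as $d\to\infty$. Since $M$ is a martingale,

$$\mathbb E\|Q_s-Q_0\|\le C\big(\operatorname{tr}\nabla_rf_d(t,r+ha)-\operatorname{tr}\nabla_rf_d(t,r)\big)^{1/2}.$$

The integral of this bound over a compact set is $O(\sqrt h)$. Letting $d\to\infty$ and then $h\to0$ shows that $\mathbb E\|Q-\mathbb EQ\|\to0$ locally in $L^1$. Hence $\partial_tf_d-\operatorname{tr}[(K\nabla_rf_d)^2]\to0$ in the same sense.

Pass to a subsequence along which $\Lambda_d$ converges and $f_d$ converges locally uniformly. The functions are convex along semidefinite directions, so their gradients in $r$ converge wherever the limit is differentiable. The limit therefore has the three properties of a weak solution.

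*Step 4: the initial value.* At $t=0$, dropping the constraint $B^Tg=0$ moves the law of $O$ by $O(1)$ in $W_2$. Rounding the array to $\theta\mathbb Z$ then moves it by $O(\theta\sqrt d)$. By T3, these operations change $f_d(0,r)$ and $\psi_{\pi^d}(r)$ by $O(\theta)+o(1)$.

By T4, a rounded block has $o(d)$ distinct rows. So i.i.d. sampling from its empirical law reproduces that law with probability $e^{-o(d)}$. The law of $O$ is then within relative entropy $o(d)$ of the product of its row marginals. This gives $f_d(0,r)-\psi_{\pi^d}(r)\to0$.

*Step 5: uniqueness.* Let $f,\tilde f$ be weak solutions with the same initial value. Mollify them in $r$ with a kernel supported in $\{0\preceq s\preceq hI\}$, and call the results $f_h,\tilde f_h$. Put $\mathsf p=\nabla_rf_h+\nabla_r\tilde f_h$. By monotonicity of the gradients, both mollified functions satisfy the equation up to an error of at most

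$$C\operatorname{tr}\big[\mathsf p(t,r+hI)-\mathsf p(t,r-hI)\big].\tag{11}$$

Fix $(t,r)$, a small $a_0>0$, and $h\ll a_0$. For scalar $a$ near $[a_0,2a_0]$, solve

$$\dot\varrho_a(s)=K\,\mathsf p(t-s,\varrho_a(s))\,K,\qquad\varrho_a(0)=r+aI.$$

The path stays in the domain because $(K\mathsf pK)_{zz}=\mathsf p_{bb}\preceq\Lambda$. The quadratic terms cancel along it, so the derivative of $(f_h-\tilde f_h)(t-s,\varrho_a(s))$ is bounded by a multiple of (11).

The linearized equation has a generator that preserves the semidefinite cone, so $\partial_a\varrho_a\succeq I$. Thus (11) is at most

$$C\operatorname{tr}\big[\mathsf p(t-s,\varrho_{a+h})-\mathsf p(t-s,\varrho_{a-h})\big],$$

whose integral over $a$ is $O(h)$. Hence $\int_{a_0}^{2a_0}|f_h-\tilde f_h|(t,r+aI)\,da=O(h)$, and so $f=\tilde f$.

*Step 6: conclusion.* Given a design, use arrays with the same support whose empirical laws converge to it. Steps 3–5 prove Proposition 1, with the Lipschitz bounds of Step 2.

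For a general sequence, subsequential limits of $f_d$ and of the solutions for $\pi^d$ are weak solutions with the same initial value, so they agree. Finally, (8) gives $\mathbb E\|Y_\eta-HX_\eta\|^2=m\,e_{\pi^d}+o(d)$ by direct computation. Substitution in (7) proves the lemma. ■

## V. Achievability using Planted Codebooks

We prove Theorem 2. Theorem 1, applied to the code $\hat X=0$, gives $D^*(R)\le\sigma_X^2$. Choose an $(R,\epsilon)$-admissible design with $\mathrm{Dist}\le D^*(R)+\epsilon$, and arrays with its support whose empirical laws converge to it.

Denote the planted variables $(J,X_\eta,Y_\eta,U_\eta)$ by $(\tilde J,X_\eta,\tilde Y,\tilde U)$. Write $o_\epsilon$ for a quantity that vanishes when $n\to\infty$ and then $\epsilon\to0$.

The norms $\|\tilde H\|_{\rm op}$ and $n^{-1/2}\|(X_\eta,\tilde Y,\tilde U)\|$ have bounded means, by T1, admissibility and the bound on Dist. They also obey Gaussian concentration. So all their moments are bounded for large $n$, uniformly in $\epsilon$. We use this with Hölder's inequality below.

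*Step 1: coupling.* Generate $\tilde X\sim P_X^n$ from $X_\eta$ so that $\mathbb E\|\tilde X-X_\eta\|^2=o_\epsilon n$. Replacing $X_\eta$ by $\tilde X$ in the Gaussian likelihood in (6) costs $o_\epsilon n$. Lemma 1 and data processing give

$$\mathrm{KL}\big(\mathrm{law}(\tilde J,\tilde X,\tilde Y)\,\|\,P\big)+I(\tilde X;\tilde U|\tilde Y,\tilde J)=o_\epsilon n.\tag{12}$$

Now build a copy of the true model, using fresh randomness at each stage:

1. Couple $J\sim\mathbb G$ to $\tilde J$ by T1.
2. Given $\tilde J$, couple $X\sim P_X^n$ to $\tilde X$ by T2.
3. Given $(\tilde J,\tilde X)$, couple $N$ to $\tilde Y-\tilde H\tilde X$ by T1.

Then $X$, $N$ and $(J,\tilde J)$ are independent. With $Y=HX+N$,

$$\mathbb E\big[n\|H-\tilde H\|^2+\|X-\tilde X\|^2+\|Y-\tilde Y\|^2\big]=o_\epsilon n.\tag{13}$$

*Step 2: stability of the posterior.* Let $p(y|h)$ be the density of the measurements in the true model. The posterior given $(y,h)$ has relative entropy at most $\frac12\mathbb E\|y-hX\|^2$ to the prior. By A1 and the Donsker–Varadhan inequality, its second moment is at most $C(n+\|y\|^2+n\|h\|_{\rm op}^2)$.

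For two data sets, consider the sum of the two posterior means of $\frac12\big|\|y-hx\|^2-\|\tilde y-\tilde hx\|^2\big|$. It bounds both the difference of the log-densities and the relative entropy between the posteriors. Therefore (13) gives

$$\mathbb E\Big|\log\frac{p(Y|H)}{p(\tilde Y|\tilde H)}\Big|+\mathrm{KL}\big(P(\cdot|Y,H)\,\|\,P(\cdot|\tilde Y,\tilde H)\big)=o_\epsilon n.\tag{14}$$

*Step 3: orthogonality.* Put $\bar X=\mathbb E[X|Y,H]$. We claim that

$$\mathbb E\langle X-\bar X,\tilde U-\bar X\rangle=o_\epsilon n.\tag{15}$$

Fix $\ell$. Let $T$ consist of $\ell$ fresh samples from $P(\cdot|Y,H)$, and let $\mathcal O=(\tilde Y,\tilde J,\tilde U,T)$. By (12) and (14), $I(\tilde X;\tilde U,T|\tilde Y,\tilde J)=o_\epsilon n$.

Take $\lfloor\theta n\rfloor$ further measurements $\tilde Y'=H'\tilde X+N'$ with fresh $H',N'$. Then

$$\begin{aligned}
\tfrac{\theta n}2\log\big(1+\tfrac\gamma n\mathrm{mmse}(\tilde X|\mathcal O)\big)&\ge I(\tilde X;\tilde Y'|\mathcal O,H')\\
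&\ge I(\tilde X;\tilde Y'|\tilde Y,\tilde J,H')-o_\epsilon n\\
&\ge n\big(\mathcal I(\delta+\theta)-\mathcal I(\delta)-o_\epsilon\big).
\end{aligned}$$

For the last inequality, replace the conditional density of $\tilde Y'$ by that of the true model, at a cost bounded by (12). Then apply (14) with and without the extra rows.

Since $\theta>0$ is arbitrary, (2) gives $\mathrm{mmse}(\tilde X|\mathcal O)\ge n(\mathcal M-o_\epsilon)$. Apply this to the estimator $\bar T+s(\tilde U-\bar T)$, where $\bar T$ is the mean of the samples and $|s|\le1$. Using (13), we obtain

$$2s\,\mathbb E\langle X-\bar X,\tilde U-\bar X\rangle\le n(Cs^2+C\ell^{-1/2}+o_\epsilon).$$

Taking $\ell$ large and $s$ small of either sign proves (15).

*Step 4: the code.* Both terminals generate $(J,\tilde J)$ from $H$ using common randomness. The scheme is as follows.

- *Codebook:* draw $\lfloor e^{nR'}\rfloor$ independent codewords from the law of $\tilde U$ given $\tilde J$.
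- *Encoding:* sample $(X_\eta,\tilde Y)$ from its conditional law given $(J,\tilde J,Y)$. Select a codeword with probability proportional to its likelihood for this sample.
- *Decoding:* project the selected codeword onto a ball of radius $C\sqrt n$ that contains $\tilde U$ with probability tending to one.

For $\epsilon<R'-R$, Lemma 1 shows that the normalized information density concentrates below $R'$. By soft covering [20], the joint law of $(\tilde J,X_\eta,\tilde Y)$ and the selected codeword is within $o(1)$ in total variation of the planted law. In the coupling, $(J,Y)$ is independent of $\tilde U$ given $(\tilde J,X_\eta,\tilde Y)$. So $(\bar X,\hat X)$ is within $o(1)$ in total variation of $(\bar X,\tilde U)$.

In the code, $\hat X$ is independent of $X$ given $(Y,H)$. By uniform integrability, (15) and (13),

$$\mathbb E\|X-\hat X\|^2=\mathbb E\|X-\bar X\|^2+\mathbb E\|\bar X-\tilde U\|^2+o(n)=n(\mathrm{Dist}+o_\epsilon).$$

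Fix a good value of the randomness and let $\epsilon\to0$. ■

## VI. Converse

### A. A resampling lemma

In this subsection $J$ is a symmetric matrix with an arbitrary law. A *record* $\mathcal T$ is a random element that determines matrices $V,W\in\mathbb R^{d\times k}$ such that $W-JV$ has i.i.d. standard Gaussian entries. Define

$$\mathbb G_{\mathcal T}(dJ)\propto e^{-\|W-JV\|^2/2}\,\mathbb G(dJ),\qquad\Delta(\mathcal T)=\mathrm{KL}\big(\mathrm{law}(J|\mathcal T)\,\|\,\mathbb G_{\mathcal T}\big).$$

A *query* appends a $\mathcal T$-measurable column $v$ to $V$, and appends $Jv$ plus fresh standard noise to $W$. *Resampling* replaces $J$ by a draw from $\mathbb G_{\mathcal T}$.

For an integer $L$, an *$L$-free energy* is a function

$$F(J)=\log\int\exp\big(d\,h(w,Jw/\sqrt d)\big)\,\rho(dw).$$

Here $\rho$ is a finite nonzero measure on $\{w\in\mathbb R^{d\times L}:\|w\|\le L\}$, and $h$ is a quadratic form with $|h(w,w')|\le L(\|w\|^2+\|w'\|^2)$.

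*Lemma 2:* For all $L$ and $\epsilon>0$ there are $q_0,d_0$ with the following property. Let $d\ge d_0$ and $\|J\|_{\rm op}\le3\sqrt d$. Let $\mathcal T$ be a record with at most $L$ columns and $\Delta(\mathcal T)\le Ld$. Let $F_1,F_2$ be integrable $L$-free energies determined by $\mathcal T$. Then at most $q_0$ queries, each at most doubling $1+\|V\|_{\rm op}^2$, produce a record $\mathcal T^+$ such that

$$\tilde{\mathbb E}F_i\le\mathbb EF_i+\epsilon d,\qquad i=1,2.$$

Here $\tilde{\mathbb E}$ is expectation after resampling from $\mathbb G_{\mathcal T^+}$.

*Proof:* Constants $C$ depend only on $L$, and not on the number of queries. We normalize the measures $\rho$ to have mass one.

*Step 1: the resampling law.* Put $A=J/\sqrt d$, $\Omega=VV^T$, $\Pi=(I+\Omega)^{-1}$ and $\xi=W-JV$. Define

$$\Sigma E=\int_0^\infty e^{-s}e^{-s\Omega}Ee^{-s\Omega}\,ds,$$

which is the inverse of $E\mapsto E+\Omega E+E\Omega$. The resampled $A$ has covariance $(2/d)\Sigma$ in the Frobenius inner product, and mean

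$$\bar A=d^{-1/2}\Sigma(WV^T+VW^T)=(I-\Sigma)A+d^{-1/2}\Sigma(\xi V^T+V\xi^T).\tag{16}$$

The map $\Sigma$ contracts the operator norm, and $\|V^Te^{-s\Omega}\|_{\rm op}\le(2es)^{-1/2}$. Hence $\|\bar A\|_{\rm op}\le6+2\|\xi\|_{\rm op}/\sqrt d$.

So, apart from exponentially unlikely events, $\|\bar A\|_{\rm op}\le10$ and the resampled matrix has operator norm at most 13. All quantities estimated below are polynomially bounded in $d$ and $\|A\|_{\rm op}$. The exceptional events therefore contribute $o(1)$, and we omit them.

*Step 2: regularization.* Consider one free energy $F$. View $w$ as a vector in $\mathbb R^{dL}$, and define the symmetric operator $T(A)$ by $\langle w,T(A)w\rangle=h(w,Aw)$. For a law $\mu$, put $\Theta=\mathbb E_\mu[w\otimes w]$. Fix small $\alpha,\beta>0$, let $\kappa=\alpha^{-1}\log(1/\beta)$, and set

$$\Upsilon(\Theta)=\alpha\|\Theta\|^2+\kappa^{-1}\operatorname{tr}\big[(\Theta+\beta I)\log(I+\Theta/\beta)\big],$$

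$$\varphi(A)=\max_\mu\big\{\langle\Theta,T(A)\rangle-d^{-1}\mathrm{KL}(\mu\|\rho)-\Upsilon(\Theta)\big\}.$$

Since $\operatorname{tr}\Theta\le L^2$, the Gibbs variational principle gives $0\le F/d-\varphi\le C\alpha$.

From now on, $\mu$ is the unique maximizer. It satisfies $\Theta=\nabla\Psi(T-\nabla\Upsilon(\Theta))$, where $\Psi(T)=d^{-1}\log\int e^{d\langle w,Tw\rangle}\rho(dw)$ is smooth and convex. By the implicit function theorem, $\Theta$ is smooth in $T$, with a derivative $\mathcal H$ satisfying $0\preceq\mathcal H\preceq(\nabla^2\Upsilon)^{-1}$.

Work in an eigenbasis of $\Theta$, with eigenvalues $\lambda_i$. There $\nabla^2\Upsilon$ multiplies entry $(i,j)$ by

$$2\alpha+\frac{\log(\lambda_i+\beta)-\log(\lambda_j+\beta)}{\kappa(\lambda_i-\lambda_j)}\ \ge\ 2\alpha+\frac2{\kappa(\lambda_i+\lambda_j+2\beta)}.$$

Hence $\mathcal H\preceq(2\alpha)^{-1}I$ and $\langle G,\mathcal HG\rangle\le\kappa\|G\Theta^{1/2}\|^2+\kappa\beta\|G\|^2$ for symmetric $G$. The second bound lets us write

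$$\mathcal H^{1/2}=\mathcal H_1+\mathcal H_2,\qquad\|\mathcal H_1G\|^2\le\kappa\|G\Theta^{1/2}\|^2,\quad\|\mathcal H_2\|_{\rm op}^2\le\kappa\beta.\tag{17}$$

*Step 3: the directions on which $\varphi$ depends.* Let $v=\mathcal Bw$ be the gradient of $h$ in its second argument at $(w,Aw)$. Define the $d\times d$ matrix

$$\Xi(A)=\mathbb E_\mu[ww^T+vv^T],$$

which has trace at most $C$. For symmetric $E$, put $\mathcal SE=E\Xi^{1/2}$. The Hilbert–Schmidt norm of this map satisfies $\|\mathcal S\|_{\rm HS}^2\le Cd$.

The derivative of $T$ is given by $T'[E]w=\frac12(\mathcal B^*Ew+Ev)$. Define also $\mathcal V[E]w=Ew+\mathcal B^*Ev$. The maps $T'$ and $\mathcal V$ are bounded by $C$, and

$$\|T'[E]\Theta^{1/2}\|+\|\mathcal V[E]\Theta^{1/2}\|\le C\|\mathcal SE\|.\tag{18}$$

Differentiation gives

$$\Xi'=\mathcal V^*\mathcal HT'+\mathcal Z_1,\qquad\nabla^2\varphi=T'^*\mathcal HT'+\mathcal Z_2.$$

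The terms $\mathcal Z_i$ come from varying $\mathcal B$ at fixed $\mu$, and they obey $|\langle E',\mathcal Z_iE\rangle|\le C\|\mathcal SE'\|\|\mathcal SE\|$.

For the rest of this step and in Step 4, fix the record and take expectations under its resampling law. The gradient $\nabla\varphi$ is the symmetric part of $\mathbb E_\mu[vw^T]$, so its nuclear norm is at most $C$. Gaussian integration by parts gives

$$\tfrac2d\,\mathbb E\operatorname{tr}(\Sigma\nabla^2\varphi)=\mathbb E\langle A-\bar A,\nabla\varphi\rangle\le C.$$

Thus $\mathbb E\|\mathcal H^{1/2}T'\Sigma^{1/2}\|_{\rm HS}^2\le Cd$, and so

$$\mathbb E\|\Xi'\Sigma^{1/2}\|_{\rm HS}^2\le Cd/\alpha.\tag{19}$$

Put $\mathcal E=(\mathcal H_1\mathcal V)^*\mathcal H_2T'+(\mathcal H_2\mathcal V)^*\mathcal H^{1/2}T'$. By (17) and (18), the bilinear form of $\Xi'-\mathcal E$ is bounded by $C\kappa\|\mathcal SE'\|\|\mathcal SE\|$. Also $\|\mathcal H_1\mathcal V\|_{\rm HS}^2\le C\kappa d$. Hence

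$$\Xi'=\mathcal S^*\chi\mathcal S+\mathcal E,\qquad\|\chi\|_{\rm op}\le C\kappa,\quad\mathbb E\|\mathcal E\Sigma^{1/2}\|_{\rm HS}^2\le C\kappa^2\beta d.\tag{20}$$

*Step 4: from the mean of $\Xi$ to $\Xi$ itself.* We show that, for large $d$,

$$\|\Pi^{1/2}(\mathbb E\Xi)\Pi^{1/2}\|_{\rm op}\le\sqrt\beta\quad\Longrightarrow\quad\mathbb E\|\Pi^{1/2}\Xi\Pi^{1/2}\|^2\le\zeta(\alpha,\beta),\tag{21}$$

where $\zeta(\alpha,\beta)\to0$ as $\beta\to0$ for each fixed $\alpha$.

Let hats denote quantities evaluated at a copy of $A$ with Gaussian correlation $\tau$. Put $c(\tau)=\mathbb E\operatorname{tr}(\Xi\Pi\hat\Xi\Pi)$ and $\mathcal PE=\Pi E\Pi$. By the Hermite expansion, $c$ is a power series with nonnegative coefficients, and

$$c'(\tau)=\tfrac2d\,\mathbb E\operatorname{tr}\big[\mathcal P\,\Xi'\,\Sigma\,\hat\Xi'^*\big].$$

By (19), $c'(1)\le C/\alpha$. By (20),

$$c'(\tau)\le\frac{C\kappa^2}d\,\mathbb E\big[\|\hat{\mathcal S}\mathcal P\mathcal S^*\|_{\rm HS}\,\|\mathcal S\Sigma\hat{\mathcal S}^*\|_{\rm HS}\big]+C\kappa^2\sqrt\beta.$$

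Each of these two norms is at most $\sqrt d\,\|\Xi^{1/2}\Pi\hat\Xi^{1/2}\|+C\sqrt{k+1}$. To see this, note that $\mathcal S^*G=\frac12(G\Xi^{1/2}+\Xi^{1/2}G^T)$. The maps $G\mapsto aGb$ and $G\mapsto aG^Tb$ have Hilbert–Schmidt norm $\|a\|\|b\|$, so the transposed terms contribute at most $C$. In the remaining term involving $\Sigma$, replace the leftmost factor $e^{-s\Omega}$ by $I$ at a cost of $C\sqrt k$, and use $\int_0^\infty e^{-s}e^{-s\Omega}ds=\Pi$.

For bounded $k$ and large $d$, we conclude that $c'\le C\kappa^2(c+\sqrt\beta)$. The hypothesis of (21) gives $c(0)\le C\sqrt\beta$. By Grönwall's inequality, $c(\kappa^{-2})\le C\sqrt\beta$. On the other hand, Jensen's inequality gives $c(\tau)\ge c(1)\tau^{c'(1)/c(1)}$. Therefore

$$c(1)\,\kappa^{-C/(\alpha c(1))}\le C\sqrt\beta.$$

Since $\kappa$ grows only logarithmically in $1/\beta$, this forces $c(1)\to0$ as $\beta\to0$. This proves (21).

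*Step 5: the queries.* Let $\mathcal T_j$ be the record after $j$ queries, and let $\Xi_1,\Xi_2$ correspond to $F_1,F_2$. Let $\bar\Xi_i$ be the mean of $\Xi_i$ under $\mathbb G_{\mathcal T_j}$. Let $\nu_j$ be the largest eigenvalue of the two matrices $\Pi_j^{1/2}\bar\Xi_i\Pi_j^{1/2}$, and let $a$ be a corresponding unit eigenvector.

Query the vector $\Pi_j^{-1/2}a$. This at most doubles $1+\|V\|_{\rm op}^2$. It gives $\Pi_{j+1}=\Pi_j-a'a'^T$, where $a'=\Pi_j^{1/2}a/\sqrt2$. For every $\Xi\succeq0$,

$$\operatorname{tr}[(\Xi\Pi_j)^2]-\operatorname{tr}[(\Xi\Pi_{j+1})^2]\ge(a'^T\Xi a')^2.$$

Let $\Phi_j$ be the expectation of $\sum_i\operatorname{tr}[(\Xi_i\Pi_j)^2]$ after resampling from $\mathbb G_{\mathcal T_j}$.

Given $\mathcal T_j$, compare the laws of the resampled matrix after and before the next query. By the chain rule and data processing, their average relative entropy is at most $\Delta(\mathcal T_j)-\Delta(\mathcal T_{j+1})$. The function $\operatorname{tr}[(\Xi_i\Pi_{j+1})^2]$ is $C/\alpha$-Lipschitz in $A$. So T1 and Jensen's inequality give

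$$\Phi_{j+1}\le\Phi_j-\tfrac14\mathbb E\nu_j^2+\frac C\alpha\sqrt{\frac{\Delta(\mathcal T_j)-\Delta(\mathcal T_{j+1})}d}+o(1).$$

Summing gives $\sum_{j<q_0}\mathbb E\nu_j^2\le C+C\sqrt{q_0}/\alpha$. For $q_0$ large, some $q<q_0$ therefore has $\mathbb E\nu_q^2\le\beta^2$. Take $\mathcal T^+=\mathcal T_q$. Markov's inequality and (21) give $\Phi_q\le2\zeta(\alpha,\beta)+C\beta$.

*Step 6: conclusion.* Given $\mathcal T^+$, couple the original matrix $A$ and the resampled matrix $\tilde A$ by T1. Since $\Delta(\mathcal T^+)\le Ld$, the difference $E=A-\tilde A$ satisfies

$$\mathbb E\operatorname{tr}(E\Pi^{-1}E)\le\mathbb E\langle E,\Sigma^{-1}E\rangle\le4L.$$

Use the maximizer $\mu$ at $\tilde A$ as a trial law at $A$. This gives $\varphi(A)\ge\varphi(\tilde A)-C(\mathbb E_\mu\|Ew\|^2)^{1/2}$. Moreover,

$$\mathbb E_\mu\|Ew\|^2\le\|\Pi^{1/2}\Xi(\tilde A)\Pi^{1/2}\|\operatorname{tr}(E\Pi^{-1}E).$$

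Hence $\tilde{\mathbb E}F_i-\mathbb EF_i\le Cd(\alpha+\Phi_q^{1/4})$. Choose $\alpha$, $\beta$, $q_0$ and $d_0$ in that order. ■

### B. From a code to a finite-rank model

We prove Theorem 1. Suppose that, along a subsequence, rate $R$ codes attain $\|X-\hat X\|^2\le nD$ with probability bounded away from zero. Given $\epsilon>0$, we construct an $(R,\epsilon)$-admissible design with $\mathrm{Dist}\le D+2\epsilon$. This implies $D\ge D^*(R)$.

Fix a small $\eta>0$ and put $\ell=\lceil1/\eta\rceil$. Constants $C$ now depend only on $P_X,\gamma,\delta,R$. Constants in $O(\cdot)$ may also depend on $\epsilon,\eta,D$ and the lower bound on the success probability.

*Step 1: replicas.* Condition the prior on $\|X\|^2\le2\sigma_X^2n$, an event of probability tending to one. In the resulting model, let $X^1,\dots,X^\ell$ be independent posterior samples. Put $S=(Y,X^1,\dots,X^\ell)$, and let $P^\circ$ be the law of $(J,S)$.

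Say that $U$ *covers* $S$ if $\max_a\|X^a-U\|^2\le n(D+\epsilon)$. By Jensen's inequality, the code succeeds on all $\ell$ samples with probability bounded away from zero. Rounding $\hat X$ to a fine lattice then gives a covering point in a fixed set $\mathcal U$ of size $e^{O(n)}$.

Condition $P^\circ$ on this success, on $\|J\|_{\rm op}\le3\sqrt d$, and on $\|Y\|\le C\sqrt n$. From now on $(J,S)$ has this conditioned law. Its density relative to $P^\circ$ is $O(1)$.

Let $I^*$ be the infimum of $I(S;U|J)$ over all $\mathcal U$-valued random variables $U$ that cover $S$. The code shows that $I^*\le nR$. Choose $U$ with $I(S;U|J)\le I^*+1$.

*Step 2: two free energies.* Let $\mathcal T=(U,V,W)$ be a record that is independent of $S$ given $(U,J)$. Suppose that its number of columns, $\|V\|$ and $\Delta(\mathcal T)/d$ are all $O(1)$. Taking $V=0$ gives such a record. The pair $(\mathcal T,S)$ is also a record, and

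$$\Delta(\mathcal T,S)\le\Delta(\mathcal T)+I(S;J)+I(S;U|J)=O(d).$$

Here $I(S;J)=O(d)$ because $Y$ lies in a ball of volume $e^{O(d)}$, and the density $p^\circ(S|J)$ is at most $e^{O(d)}$ on the conditioning event. This density is taken with respect to Lebesgue measure for $Y$ and the conditioned prior for the replicas.

Let $q(U,J)$ be the joint density of $(U,J)$, relative to counting measure and $\mathbb G$, after resampling from $\mathbb G_{\mathcal T}$. In defining $q$, use $\mathbb G$ in place of $\mathbb G_{\mathcal T}$ on the exponentially unlikely event that $\|W\|/\sqrt d$ exceeds a large constant. Put

$$F_1=\log\sum_{U'\text{ covers }S}q(U',J),\qquad F_2=-\log p^\circ(S|J).$$

For some $L=O(1)$, both are integrable $L$-free energies determined by $S$. For $F_1$, take $w=(V,W/\sqrt d)$. For $F_2$, note that up to a constant

$$F_2=\tfrac12\sum_a\|Y-HX^a\|^2+(\ell-1)\log\int e^{-\|Y-Hx\|^2/2}P^\circ(dx),$$

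and that a sum of free energies is a free energy.

Consider the channel that selects a covering $U'$ with probability proportional to $q(U',J)$. It has

$$I(S;U'|J)\le-\mathbb EF_1+\mathbb E\log\sum_{U'}q(U',J).$$

The last term is at most $O(1)$, by Jensen's inequality and the bounded density of $J$. The definition of $I^*$ therefore gives

$$-\mathbb EF_1\ge I^*-O(1).\tag{22}$$

*Step 3: closure.* Apply Lemma 2 to $(\mathcal T,S)$ with accuracy $\eta$, obtaining $\mathcal T^+$. We may assume that

$$\Delta(\mathcal T^+)\ge\Delta(\mathcal T)-\eta d.\tag{23}$$

Indeed, if (23) fails, replace $\mathcal T$ by the part $(U,V^+,W^+)$ of $\mathcal T^+$. By convexity, its $\Delta$ is at most $\Delta(\mathcal T^+)$. Redraw $S$ from its conditional law given $(U,J)$, and return to Step 2. The law of $(J,S,U)$ is unchanged.

Each repetition lowers the nonnegative quantity $\Delta$ by at least $\eta d$. So the process stops after $O(1)$ rounds, and all sizes remain $O(1)$.

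*Step 4: resampling preserves the source and the rate.* Let $\hat P$ be the law of $(J,\mathcal T^+)$. Let $\tilde P$ be its law after resampling from $\mathbb G_{\mathcal T^+}$. Define a third law $\mathsf M$ as follows: draw $\mathcal T$, then $J\sim\mathbb G_{\mathcal T}$, then $S\sim P^\circ(\cdot|J)$, and then run the same queries.

By Bayes' rule, $\log(d\tilde P/d\mathsf M)$ equals $F_2$ plus a function of $\mathcal T^+$. Therefore

$$\mathrm{KL}(\tilde P\|\mathsf M)=\mathrm{KL}(\hat P\|\mathsf M)-\Delta(\mathcal T^+)+\tilde{\mathbb E}F_2-\mathbb EF_2.$$

The chain rule gives $\mathrm{KL}(\hat P\|\mathsf M)\le\Delta(\mathcal T)+I^*+O(1)$. Now use (23) and Lemma 2, and pass to the marginal of $(J,S,U)$. The modification made in defining $q$ costs $o(1)$, because the log-densities involved have polynomial moments. We obtain

$$\mathcal K\triangleq\mathrm{KL}\big(\tilde P_{J,S,U}\,\big\|\,q(U,J)\,\mathbb G(dJ)\,P^\circ(dS|J)\big)\le I^*+3\eta d.\tag{24}$$

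Under $\tilde P$, the point $U$ still covers $S$. Hence $\mathcal K\ge\mathrm{KL}(\tilde P_{J,S}\|P^\circ)-\tilde{\mathbb E}F_1$. Together with Lemma 2, (22) and (24), this gives

$$\mathrm{KL}(\tilde P_{J,S}\|P^\circ)\le5\eta d.$$

We also have $\mathrm{KL}(\tilde P_{S|U,J}\|P^\circ_{S|J})\le\mathcal K$. Under $P^\circ$ the replicas are conditionally independent, so

$$\sum_a\mathrm{KL}(\tilde P_{X^a|U,Y,J}\|P^\circ_{X|Y,J})\le\mathcal K.$$

Keep the replica with the smallest term, and call it $X$. Then

$$\begin{aligned}
\mathrm{KL}(\tilde P_{J,X,Y}\|P)+\mathrm{KL}(\tilde P_{X|U,Y,J}\|P^\circ_{X|Y,J})&\le C\eta n,\\
\mathrm{KL}(\tilde P_{X,Y|U,J}\|P^\circ_{X,Y|J})&\le nR+C\eta n.
\end{aligned}\tag{25}$$

These functionals are convex in $\tilde P$ and invariant under permutations within the blocks. So we may apply a uniform such permutation to all variables. The two conditional relative entropies dominate $I(X;U|Y,J)$ and $I(X,Y;U|J)$.

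### C. From the model to a design

All quantities now refer to $\tilde P$, and $(V,W)$ belongs to the final record.

*Step 5: smoothing.* Data processing gives $\mathrm{Rate}_n\le R+C\eta$. By (25) and T1, $\mathbb E\|H\|^2+\mathbb E\|Y-HX\|^2\le Cn$. Comparing the densities $\mathcal N(HX,(1+\eta)I)$ and $\mathcal N(HX_\eta,I)$ then bounds the first term of $n\,\mathrm{Gap}_n$ by $C\eta n$.

The second term is at most $I(X;U|Y,J)+I(X;Y|Y_\eta,J)$. Writing $\mathsf h$ for differential entropy,

$$I(X;Y|Y_\eta,J)\le\mathsf h(Y_\eta|X,J)-\mathsf h(Y|X,J)\le\tfrac12m\eta+\mathrm{KL}(\tilde P_{Y|X,J}\|P_{Y|X,J}).$$

Thus $\mathrm{Gap}_n\le C\eta$.

*Step 6: the array.* Given the other variables, $J$ has law $\mathbb G_{\mathcal T^+}$. Define

$$B=\sqrt d\,\Pi^{1/2}V,\qquad Z=\int_0^\infty e^{-s}e^{-s\Omega}\,W\,e^{-sV^TV}ds\;(I+V^TV)^{1/2}.$$

By (16), the conditional mean of $J$ is $d^{-1/2}(ZB^T+BZ^T)$. Also $I-BB^T/d=\Pi$, so $\Lambda_d$ is bounded away from $I$. We have $\|Z\|^2=O(d)$ except on an exponentially unlikely event. On that event set $Z=0$, at a cost of $o(1)$ in $W_2$.

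Compare the centered part of $\mathbb G_{\mathcal T^+}$, the centered part of (8) at $t=1$, and

$$(I-BB^T/d)^{1/2}J_0(I-BB^T/d)^{1/2},\qquad J_0\sim\mathbb G.$$

In an eigenbasis of $BB^T$, all three have independent entries on and above the diagonal. Their variances agree outside a corner of bounded size. So their mutual $W_2$ distances are $O(1)$.

Round $(Z,B,X,Y,U)$ to $\theta\mathbb Z$, and draw $J$ from (8) with the rounded array. The last display shows that this moves the joint law by $O(\theta\sqrt d+1)$ in $W_2$. By (7) and T3, $\mathrm{Rate}_n$ and $\mathrm{Gap}_n$ change by $O(\theta)+o(1)$.

Choose $\theta$ so small that the bounds of Step 5 persist, $\Lambda_d$ stays bounded away from $I$, and $\|X-U\|^2\le n(D+2\epsilon)$ always holds. Require also $\theta<\epsilon/2$.

*Step 7: one orbit.* By T4, the orbit of the array has entropy $o(d)$. So conditioning on it changes each term in (7) by $o(d)$ on average. By the symmetrization, the conditional law given an orbit is exactly the planted model of that array.

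Before rounding, $X$ has bounded density relative to $P_X^n$. So with probability tending to one, the empirical law of the rounded signal is within $\epsilon$ of $P_X$ in $W_2$. Both $\mathrm{Rate}_n$ and $\mathrm{Gap}_n$ are nonnegative. Hence some orbit with this property satisfies

$$\mathrm{Rate}_n+\eta^{-1/2}\,\mathrm{Gap}_n\le R+C\sqrt\eta.$$

For this orbit, $\mathrm{Rate}_n\le R+C\sqrt\eta$ and $\mathrm{Gap}_n\le C\sqrt\eta$. Take $\eta$ small in terms of $\epsilon$, and then $n$ large. By Lemma 1, the empirical design of the orbit is $(R,\epsilon)$-admissible, and it has $\mathrm{Dist}\le D+2\epsilon$. ■

## VII. Conclusion

For i.i.d. Gaussian matrices and sub-Gaussian priors, the optimal MSE of quantized compressed sensing converges to (5), apart from countably many exceptional measurement rates and bitrates. Finitely many auxiliary vectors capture, to any fixed accuracy, all that a codebook can gain from knowing the sensing matrix.

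We have not shown that a fixed number of auxiliary variables attains the infimum, and we have not evaluated it numerically. The general right-orthogonally invariant matrices of [1] are not covered.
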